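# Cooperative SGD Without Finite Variance: Tight High-Probability Bounds for Communication-Efficient SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cooperative SGD framework of Wang and Joshi covers periodic-averaging, elastic-averaging and decentralized SGD. Its non-convex guarantee bounds an expectation and requires gradient noise of finite variance. We prove a high-probability guarantee for the same, unmodified algorithms under noise of any tail index $p\in(1,2]$. When the learning rate is below a constant times the inverse mixing time, reducing communication adds only a deterministic error, which depends neither on the confidence level nor on the number of iterations. We identify this error as an $\ell_p$ functional of the powers of the mixing matrix. A matching lower bound holds for every communication period, mixing matrix and number of auxiliary variables. The result is new even for finite variance, where it removes the factor $1/\delta$ from the network error at failure probability $\delta$.

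## 1. Introduction

Distributed SGD saves communication by letting the workers' models drift apart. The models may be averaged periodically (Stich, 2019), tied to an anchor variable (Zhang et al., 2015), or mixed along a sparse graph (Lian et al., 2017). Wang and Joshi (2018) treat all three strategies as one algorithm, with $m$ workers, $v$ auxiliary variables, period $\tau$ and mixing matrix $W$. For an $L$-smooth objective with initial gap $\Delta$ and noise variance $\sigma^2$, their Theorem 1 gives

$$
\mathbb E\,\mathcal E_K\le \frac{2\Delta}{\gamma K}+\frac{\gamma L\sigma^2}{m}+\eta^2L^2\sigma^2\Big(\frac{1+\zeta^2}{1-\zeta^2}\tau-1\Big)
\quad\text{if}\quad \gamma L+\frac{5\eta^2L^2\tau^2}{(1-\zeta)^2}\le1. \tag{1}
$$

Here $\mathcal E_K$ is the mean squared gradient norm of the averaged model over $K$ iterations, $\eta$ is the learning rate, $\gamma=\eta m/(m+v)$, and $1-\zeta$ is the spectral gap. The last term is called the network error.

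**Limitations of Mean-Square Analyses.** Later work extended (1) to heterogeneous data and changing graphs (Koloskova et al., 2020), and sought finer measures of topology than the spectral gap (Neglia et al., 2020; Vogels et al., 2022). The sharpest such bound we know is due to Takezawa et al. (2026). For decentralized SGD it replaces the last factor of (1) by the eigenvalue average $\frac1m\sum_{l\ge2}\lambda_l^2/(1-\lambda_l^2)$. Mean-square bounds say little about an individual run, since Markov's inequality multiplies every term by $1/\delta$. They say nothing when the variance is infinite, a model proposed for deep learning by Şimşekli et al. (2019).

**High-Probability and Heavy-Tailed Analyses.** Armacki and Sayed (2025) bound decentralized SGD with high probability under sub-Gaussian noise. For a single node and noise with $p$ moments, Fatkhullin et al. (2026) show that plain SGD has squared-gradient rate $\sigma\sqrt{L\Delta}\,K^{-(p-1)/p}$, with a lower bound that is polynomial in $1/\delta$. Liu (2026) also analyzes single-node SGD in this setting. Gürbüzbalaban et al. (2022) study how decentralization changes the heavy tails produced by multiplicative noise. None of these works determines the cost of reduced communication when the noise is not light-tailed.

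**Main Contributions.** One very large gradient moves one worker far from the rest. The usual mean-square measure of disagreement charges this worker $1/m$ times its squared distance. Its effect on the squared bias of the averaged gradient is only $1/m^2$ times that quantity, which is small enough to be absorbed by the error of fully synchronous SGD. We build on this observation as follows.

1. We bound $\mathcal E_K$ with high probability for all of Cooperative SGD and every $p\in(1,2]$, with a network error independent of $\delta$ and $K$ (Theorem 1). Up to absolute constants, the theorem also contains (1) and the i.i.d. non-convex bound of Takezawa et al.
2. We prove a matching lower bound for every $(\tau,W,v)$ (Theorem 2).
3. We evaluate the bound for periodic averaging, elastic averaging and tori. Their relative merits depend on $p$ (Sections 5 and 6).
4. We show that the mixing time in our learning-rate condition cannot be replaced by the inverse spectral gap (Proposition 1).

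Clipping and normalization change the algorithm and achieve faster rates under heavy tails (Armacki et al., 2026; Wang et al., 2026). Our subject is the algorithm in (1), and our lower bounds are specific to it.

## 2. Preliminaries

**Notation.** Put $n=m+v$ and $J=\mathbf 1\mathbf 1^\top/n$. The Euclidean norm is $\|\cdot\|$. For a matrix, $\|\cdot\|_1$ is the largest absolute row sum, $\|\cdot\|_2$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Inequalities between vectors are entrywise. The symbols $\lesssim$ and $\asymp$ hide constants that depend at most on $p$ and, for tori, on the dimension of the torus.

**Stochastic Gradients.** All workers minimize the same function $F:\mathbb R^d\to\mathbb R$. At iteration $k$, worker $j$ holds $x_k^{(j)}$ and observes $\nabla F(x_k^{(j)})+\xi_k^{(j)}$. We order the pairs $\nu=(k,j)$ lexicographically and write $\xi_\nu=\xi_k^{(j)}$. The symbol $\mathbb E_\nu$ denotes expectation given all noise preceding $\nu$.

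## 3. The Cooperative SGD Framework

### 3.1 Update Rule

The columns of $X_k\in\mathbb R^{d\times n}$ are the $m$ local models followed by the $v$ auxiliary variables. The columns of $G_k$ are the $m$ stochastic gradients followed by $v$ zeros. All columns of $X_1$ equal a fixed point $u_1$. Algorithm $\mathcal A(\tau,W,v)$ iterates

$$
X_{k+1}=(X_k-\eta G_k)W_k,\qquad W_k=\begin{cases}W,&\tau\mid k,\\ I,&\text{otherwise.}\end{cases} \tag{2}
$$

### 3.2 Existing Algorithms as Special Cases

Fully synchronous SGD is $\mathcal A(1,J,0)$. Periodic averaging (PASGD) is $\mathcal A(\tau,J,0)$, and decentralized SGD (D-PSGD) is $\mathcal A(1,W,0)$. Following Wang and Joshi, we take elastic averaging (EASGD) to be $\mathcal A(1,W_\alpha,1)$ with

$$
W_\alpha=\begin{bmatrix}(1-\alpha)I&\alpha\mathbf 1\\ \alpha\mathbf 1^\top&1-m\alpha\end{bmatrix}.
$$

### 3.3 Network Quantities

For $r\ge0$, let $B_r$ be the upper-left $m\times m$ block of $W^r-J$. Put $c_0=\tau-1$ and $c_r=\tau$ for $r\ge1$. Define

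$$
T_q=\sum_{r\ge0}c_r\|B_r\|_q\quad(q=1,2),\qquad \Lambda=\frac1m\sum_{r\ge0}c_r\|B_r\|_F^2,
$$

$$
N_p=\frac1m\sum_{i=1}^m N_{p,i},\qquad N_{p,i}=\Big(\sum_{r\ge0}c_r\sum_{j=1}^m|B_r(j,i)|^p\Big)^{1/p}.
$$

The quantity $T_1$ is a total-variation mixing time, of the kind used by Duchi et al. (2012), and $T_2$ is its spectral counterpart. For D-PSGD, $\Lambda$ is exactly the eigenvalue average of Takezawa et al. The quantity $N_{p,i}$ measures how far noise of tail index $p$ typically pushes worker $i$ from consensus.

## 4. Unified Convergence Analysis

### 4.1 Assumptions

1. (Smoothness) $\nabla F$ is $L$-Lipschitz.
2. (Lower bounded) $F\ge F_{\inf}$ and $F(u_1)-F_{\inf}\le\Delta$.
3. (Unbiased gradients) $\mathbb E_\nu\xi_\nu=0$.
4. (Tail index $p$) Let $\phi(t)=\min\{t,t^2\}$. For some $p\in(1,2]$ and $\sigma>0$, we have $\mathbb E_\nu\phi(\lambda\|\xi_\nu\|)\le(\lambda\sigma)^p$ for all $\lambda>0$.
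5. (Mixing matrix) $W=W^\top$, $W\mathbf 1=\mathbf 1$, and $\zeta=\|W-J\|_2<1$. Negative entries are allowed.

Only Assumption 4 differs in substance from the hypotheses of (1). For $p=2$ it is equivalent to variance at most $\sigma^2$, as one sees by letting $\lambda\to0$. Since $\phi(t)\le t^p$, it follows from $\mathbb E_\nu\|\xi_\nu\|^p\le\sigma^p$. For $p<2$ it also follows, by integration, from a conditional tail bound $\mathbb P(\|\xi_\nu\|>t)\le(s/t)^p$, with $\sigma^p=(\frac2{2-p}+\frac1{p-1})s^p$. It therefore covers $p$-stable noise. As in the statement of (1), there is no noise term proportional to $\|\nabla F\|$.

**Lemma 1 (Comparison with the spectral gap).** *Under Assumption 5,*

$$
T_2\le\frac{\tau}{1-\zeta},\qquad T_2\le T_1\le\sqrt m\,T_2,\qquad N_2^2\le\Lambda\le\frac{\tau}{1-\zeta^2}-1 .
$$

*If $W$ has nonnegative entries, then also $T_1\le(3+\ln m)\tau/(1-\zeta)$.*

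### 4.2 Update Rule for the Averaged Model

Let $u_k=X_k\mathbf 1/n$, $\gamma=\eta m/n$ and $\bar\xi_k=\frac1m\sum_j\xi_k^{(j)}$. Then (2) gives

$$
u_{k+1}=u_k-\gamma\Big(\frac1m\sum_{j=1}^m\nabla F(x_k^{(j)})+\bar\xi_k\Big). \tag{3}
$$

We study the random variable $\mathcal E_K=\frac1K\sum_{k=1}^K\|\nabla F(u_k)\|^2$. The effective noise level of a run at failure probability $\delta$ is

$$
\sigma_\delta=\sigma\,(mK)^{1/p-1/2}\,\delta^{-1/p}.
$$

We call a learning rate *admissible* if $\gamma L\le1$ and $\eta LT_1\le 9/20$.

### 4.3 Main Results

**Theorem 1 (High-probability convergence of Cooperative SGD).** *There is an absolute constant $C$ such that the following holds for $\mathcal A(\tau,W,v)$ under Assumptions 1–5, for all $K\ge1$ and $\delta\in(0,1)$.*

*(a) If the learning rate is admissible, then $\mathcal E_K\le C\mathcal B$ with probability at least $1-\delta$, where*

$$
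\mathcal B=\underbrace{\frac{\Delta}{\gamma K}+\frac{\gamma L\sigma_\delta^2}{m}}_{\text{fully synchronous SGD}}+\underbrace{\eta^2L^2\sigma^2N_p^2}_{\text{network error}}. \tag{4}
$$

*(b) If only $\gamma L\le1$ and $\eta LT_2\le9/20$, the same holds with network error $\eta^2L^2\sigma_\delta^2\Lambda$.*

*(c) For $p=2$, both bounds hold for $\mathbb E\,\mathcal E_K$ with $\sigma$ in place of $\sigma_\delta$. If in addition $\mathbb E_\nu\exp(\|\xi_\nu\|^2/\sigma^2)\le e$, then (a) holds with $\sigma^2\ln(e/\delta)$ in place of $\sigma_\delta^2$.*

**Theorem 2 (Matching lower bound).** *For each $p\in(1,2]$ there is $c(p)>0$ with the following property. Take any $m\ge2$, any $\mathcal A(\tau,W,v)$ satisfying Assumption 5, any $L,\Delta,\sigma>0$, any $\delta\in(0,1/20]$ and any admissible learning rate. Suppose*

$$
K\ge\frac2{\gamma L}\qquad\text{and}\qquad K\ge K_0:=8\tau\Big\lceil\frac{\ln n}{1-\zeta}\Big\rceil .
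$$

*Then there are a convex function $F:\mathbb R\to\mathbb R$, a starting point and i.i.d. noise, satisfying Assumptions 1–4, for which $\mathbb P(\mathcal E_K\ge c(p)\mathcal B)>\delta$.*

In this range, the worst-case $(1-\delta)$-quantile of $\mathcal E_K$ therefore has order exactly $\mathcal B$. The proofs are in the supplemental material.

**Error decomposition.** The network error in (4) contains $\sigma$ rather than $\sigma_\delta$. Rare large gradients make $\sigma_\delta$ grow with $1/\delta$ and, for $p<2$, with $K$. Up to a constant factor, they cost Cooperative SGD no more than they cost fully synchronous SGD. Part (b) measures disagreement in mean square, as earlier analyses do, and its network error carries the extra factor $(mK)^{2/p-1}\delta^{-2/p}$.

**Dependence on $\tau,W$.** The condition in (1) implies $\eta LT_2\le1/\sqrt5<9/20$. By Lemma 1, parts (b) and (c) recover (1) on its whole range of learning rates, with the smaller coefficient $\Lambda$. For nonnegative $W$, the learning rate in part (a) need be at most $O(\log m)$ times smaller than in (1). For the examples of Section 5 only a constant is lost.

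**Dependence on $v$.** Only the worker block of $W^r-J$ enters $N_p$ and $T_1$. At fixed $\gamma$, the network error has the factor $\eta^2=(1+v/m)^2\gamma^2$. Since $N_p\ge(1-1/n)(\tau-1)^{1/p}$, no choice of $W$ removes this factor when $\tau\ge2$.

**Finite horizon result.** Tuning the learning rate gives the following rate.

**Corollary 1.** *Under Assumptions 1–5 with $\Delta>0$, some admissible learning rate gives $\mathcal E_K\lesssim\mathcal R$ with probability at least $1-\delta$, where*

$$
\mathcal R=\frac{\sigma\sqrt{L\Delta}}{\delta^{1/p}(mK)^{1-1/p}}+\Big(\frac nm\cdot\frac{N_pL\Delta\sigma}{K}\Big)^{2/3}+\Big(1+\frac nmT_1\Big)\frac{L\Delta}{K}.
$$

*Conversely, let $m\ge2$, $\delta\le1/20$ and $K\ge K_0$. For every admissible learning rate, some instance has $\mathcal E_K\gtrsim\min\{L\Delta,\mathcal R\}$ with probability greater than $\delta$.*

At fixed $\delta$, the first term is the single-node rate of Fatkhullin et al. with $mK$ samples, so the speedup is linear.

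For D-PSGD with $p=2$, the table compares numbers of iterations sufficient for $\mathbb P(\mathcal E_K>\epsilon)\le\delta$. Each row is a sum of three terms, in units of $L\Delta$.

| | Noise | Network | Mixing |
|---|---|---|---|
| Takezawa et al. with Markov's inequality | $\dfrac{\sigma^2}{m\delta^2\epsilon^2}$ | $\dfrac{\sigma\sqrt\Lambda}{(\delta\epsilon)^{3/2}}$ | $\dfrac1{(1-\zeta)\delta\epsilon}$ |
| Corollary 1 | $\dfrac{\sigma^2}{m\delta\epsilon^2}$ | $\dfrac{\sigma N_2}{\epsilon^{3/2}}$ | $\dfrac{1+T_1}{\epsilon}$ |

For sub-Gaussian noise, the bound of Armacki and Sayed has a factor $\log(d/\delta)$ and network coefficient $\zeta^2/(1-\zeta)^2$. Part (c) is dimension-free and has coefficient $N_2^2\le\zeta^2/(1-\zeta^2)$. Their result allows heterogeneous data and measures gradients at the local models, whereas ours concerns the averaged model.

## 5. New Analyses of Existing Algorithms

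**Lemma 2 (Network quantities of standard schemes).** *Let $m\ge2$.*

*(i) For PASGD, $T_1\asymp N_p^p\asymp\tau-1$.*

*(ii) For EASGD with $0<\alpha\le2/(m+2)$, $T_1\asymp N_p^p\asymp1/\alpha$.*

*(iii) For D-PSGD with the lazy simple random walk on the torus $\mathbb Z_\ell^D$, where $\ell\ge4$ and $m=\ell^D$, we have $T_1\asymp m^{2/D}$ and*

$$
N_p^p\asymp\begin{cases}m^{2/D-(p-1)},&D(p-1)<2,\\ \ln m,&D(p-1)=2,\\ 1,&D(p-1)>2.\end{cases}
$$

### 5.1 EASGD $\mathcal A(1,W_\alpha,1)$

In the range of Theorems 1 and 2, EASGD has the same order of error as PASGD with $\tau\approx1/\alpha$. This holds for every tail index and confidence level covered there. The choice $\alpha=2/(m+2)$ recommended by Wang and Joshi gives network error $\eta^2L^2\sigma^2m^{2/p}$. In particular, the linear dependence on $m$ in their EASGD bound cannot be improved.

### 5.2 PASGD $\mathcal A(\tau,J,0)$ Vs. D-PSGD $\mathcal A(1,W,0)$

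The two methods have network errors of the same order when $\tau-1\asymp N_p^p$, with $N_p$ computed for D-PSGD. On a ring this means $\tau\asymp m^{3-p}$, whereas a comparison through (1) predicts $\tau\asymp m^2$. Gossip suppresses noise by averaging independent errors of nearby workers, and this helps less as the tails become heavier.

## 6. Designing Communication-Efficient SGD for Heavy Tails

### 6.1 The Communication Period

Normalize $L\Delta=\sigma^2$. For PASGD with $\tau\ge2$, the first term of $\mathcal R$ dominates exactly when

$$
\tau\lesssim\min\bigg\{\Big(\frac{K^{3-p}}{\delta^3m^{3(p-1)}}\Big)^{1/2},\ \Big(\frac{K}{\delta m^{p-1}}\Big)^{1/p}\bigg\}.
$$

For $p=2$ and constant $\delta$, this is Wang and Joshi's threshold $\sqrt{K/m^3}$. For $p<2$ and large $K$, the second constraint is the binding one.

### 6.2 The Topology

By Lemma 2, $N_p$ stays bounded on growing tori if and only if $D>2/(p-1)$. Three dimensions suffice under finite variance, but not when $p\le5/3$. Heavier tails thus call for better local connectivity.

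### 6.3 The Learning Rate

**Proposition 1 (The spectral gap is not enough).** *Consider $\mathcal A(1,W,0)$, where each row of $W$ has at most $b\ge2$ nonzero entries and $m\ge2b$. Let $\ell=\lfloor\log_b(m/2)\rfloor$, $\eta L\le1$, $K\ge2\ell$ and $\delta\le1/20$. Then some instance satisfying Assumptions 1–4 has, with probability greater than $\delta$,*

$$
\mathcal E_K\ge\frac{\eta L\ell}{256}\cdot\frac{\eta L\sigma_\delta^2}{m}.
$$

On bounded-degree expanders with nonnegative weights, $T_2=O(1)$ and $T_1=O(\ell)$. Letting $\delta\to0$ shows that (4) holds there with a uniform constant only if $\eta LT_1=O(1)$. A learning rate allowed by (1) can give high quantiles that exceed those of synchronous SGD by a factor of order $\log m$.

## 7. Concluding Remarks

For admissible learning rates, we have determined the worst-case quantiles of Cooperative SGD. They are the sum of the synchronous quantile and a deterministic network error governed by $N_p$. Sharp quantiles for larger learning rates, for learning-rate schedules, and for noise that grows with the gradient are not settled here.

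# Supplemental Material

## A. Proof Preliminaries

The index $\nu$ ranges over the $mK$ pairs $(k,j)$ with $k\le K$. *Martingale differences* are variables $\mathbf d_\nu$ that are determined by the noise up to and including $\nu$ and satisfy $\mathbb E_\nu\mathbf d_\nu=0$. Put

$$
\omega_\nu=\|\xi_\nu\|+\mathbb E_\nu\|\xi_\nu\|.
$$

In the next lemma, (i) is a weak-type form of the inequality of von Bahr and Esseen (1965). Part (ii) is a martingale version of Yurinskii's (1974) decomposition of the norm of a sum.

**Lemma 3.** *Let $\mathbf d_\nu$ be martingale differences in a Euclidean space with $\|\mathbf d_\nu\|\le a_\nu\omega_\nu$, where the $a_\nu\ge0$ are deterministic. Let $M=\sum_\nu\mathbf d_\nu$ and $a\ge(\sum_\nu a_\nu^p)^{1/p}$.*

*(i) With probability at least $1-\delta$, $\|M\|\le\sigma a(10/\delta)^{1/p}$.*

*(ii) Almost surely, $\|M\|\le5\sigma a+\sum_\nu\mu_\nu$, where the $\mu_\nu$ are real martingale differences with $|\mu_\nu|\le\|\mathbf d_\nu\|+\mathbb E_\nu\|\mathbf d_\nu\|$.*

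*(iii) If $p=2$, then $\mathbb E\|M\|^2\le4\sigma^2a^2$.*

*Proof.* We may assume $a>0$. For $\rho>0$ let $\psi(z)=(\rho^2+\|z\|^2)^{1/2}$. Its gradient has norm at most $1$ and is $1/\rho$-Lipschitz. Hence

$$
\psi(z+y)-\psi(z)-\langle\nabla\psi(z),y\rangle\le\chi(\|y\|),\qquad \chi(t)=\int_0^t\min\{s/\rho,2\}\,ds.
$$

The function $\chi$ is convex and increasing, and $\chi(2t)\le4\rho\,\phi(t/\rho)$. Let $\psi_\nu$ be the change in $\psi$ when $\mathbf d_\nu$ is added to the preceding partial sum, so that $|\psi_\nu|\le\|\mathbf d_\nu\|$. Convexity, Jensen's inequality and Assumption 4 give

$$
\mathbb E_\nu\psi_\nu\le\mathbb E_\nu\chi(a_\nu\omega_\nu)\le\mathbb E_\nu\chi(2a_\nu\|\xi_\nu\|)\le4\rho(\sigma a_\nu/\rho)^p.
$$

With $\mu_\nu=\psi_\nu-\mathbb E_\nu\psi_\nu$, we obtain

$$
\|M\|\le\psi(M)\le\rho+4\rho(\sigma a/\rho)^p+\sum_\nu\mu_\nu.
$$

The choice $\rho=\sigma a$ proves (ii).

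For (i), take $\rho=\sigma a(10/\delta)^{1/p}$. The variable $\psi(M)-\rho$ is nonnegative with mean at most $0.4\rho\delta$. It exceeds $(\sqrt2-1)\rho>0.4\rho$ whenever $\|M\|>\rho$, so Markov's inequality applies.

Part (iii) follows from orthogonality of the differences and $\mathbb E\omega_\nu^2\le4\sigma^2$. ∎

## B. A Supporting Lemma for Theorem 1

This lemma compares an entire run of biased SGD with the norm of one martingale. The construction is in the spirit of the martingale couplings of Kallenberg and Sztencel (1991).

**Lemma 4 (Pathwise error decomposition).** *Let Assumptions 1–3 hold and $\gamma L\le1$. Suppose that $x_1=u_1$ and*

$$
x_{k+1}=x_k-\gamma(\nabla F(x_k)+b_k+\bar\xi_k),
$$

*where $b_k$ is determined by the noise before iteration $k$. Then there are martingale differences with $\|\mathbf d_\nu\|=\|\xi_\nu\|$ whose sum $M$ satisfies*

$$
\Big(\sum_{k=1}^K\|\nabla F(x_k)\|^2\Big)^{1/2}\le\Big(\frac{2\Delta}{\gamma}+\sum_{k=1}^K\|b_k\|^2\Big)^{1/2}+\frac{\sqrt{\gamma L}}{m}\|M\|.
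$$

*Proof.* Put $f=2(F-F_{\inf})/\gamma$ and $y_k=x_k-\gamma(\nabla F(x_k)+b_k)$. Smoothness and $\gamma L\le1$ give

$$
f(y_k)\le f(x_k)-\|\nabla F(x_k)\|^2+\|b_k\|^2, \tag{5}
$$

$$
f(x_{k+1})\le f(y_k)-2\langle\nabla F(y_k),\bar\xi_k\rangle+\gamma L\|\bar\xi_k\|^2. \tag{6}
$$

We also have $\|\nabla F\|^2\le2L(F-F_{\inf})=\gamma Lf$.

We work in $\mathbb R^{K+1}\oplus(\mathbb R^d)^K$. Let $o_0,\dots,o_K$ be the standard basis of the first summand, and let $\iota_k$ embed $\mathbb R^d$ as the $k$-th copy in the second. We construct vectors $w_k$, in the span of $o_0,\dots,o_{k-1}$ and the first $k-1$ copies, such that

$$
\|w_k\|^2\ge f(x_k)+\sum_{s<k}\|\nabla F(x_s)\|^2. \tag{7}
$$

Start with $w_1=\sqrt{2\Delta/\gamma}\,o_0$. Given $w_k$, let $w'=w_k+\|b_k\|o_k$. By orthogonality, (7) and (5),

$$
\|w'\|^2\ge f(y_k)+\sum_{s\le k}\|\nabla F(x_s)\|^2\ge\frac{\|\nabla F(y_k)\|^2}{\gamma L}. \tag{8}
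$$

If $w'\ne0$, the vector $c=-\nabla F(y_k)/(\sqrt{\gamma L}\,\|w'\|)$ therefore has norm at most $1$. Define

$$
U_k\xi=\langle c,\xi\rangle\frac{w'}{\|w'\|}+\iota_k(I-cc^\top)^{1/2}\xi.
$$

If $w'=0$, then $\nabla F(y_k)=0$, and we put $U_k=\iota_k$. In both cases $U_k$ is a linear isometry determined by the noise before iteration $k$, and

$$
\sqrt{\gamma L}\,\langle w',U_k\xi\rangle=-\langle\nabla F(y_k),\xi\rangle.
$$

Set $w_{k+1}=w'+\sqrt{\gamma L}\,U_k\bar\xi_k$. Expanding its squared norm and using (8) and (6) proves (7) for $k+1$. At the end,

$$
w_{K+1}=\sqrt{2\Delta/\gamma}\,o_0+\sum_k\|b_k\|o_k+\frac{\sqrt{\gamma L}}m\sum_{k,j}U_k\xi_k^{(j)}.
$$

Take $\mathbf d_{(k,j)}=U_k\xi_k^{(j)}$, and apply (7) and the triangle inequality. ∎

## C. Proof of Theorem 1

Take $q=1$ for part (a) and $q=2$ for part (b). Put $\kappa=\eta LT_q\le9/20$. For a matrix $A$ with columns $A^{(1)},\dots,A^{(m)}$, define

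$$
|A|_q=\Big(\frac1m\sum_i\|A^{(i)}\|^q\Big)^{1/q}.
$$

Then $|A|_1\le|A|_2$ and $|AB|_q\le\|B\|_q|A|_q$.

### C.1 Decomposition

Let $Y_k$, $H_k$ and $\Xi_k$ have columns $x_k^{(i)}-u_k$, $\nabla F(x_k^{(i)})$ and $\xi_k^{(i)}$ respectively, for $i\le m$. For $s<k$, let $r(s,k)$ count the multiples of $\tau$ in $\{s,\dots,k-1\}$. When either argument is fixed, $r(s,k)$ takes the value $r$ at most $c_r$ times.

Unrolling (2), as Wang and Joshi do, gives $X_k(I-J)=-\eta\sum_{s<k}G_s(W^{r(s,k)}-J)$. The first $m$ columns of this identity read

$$
Y_k=-\eta(V_k+Z_k),\qquad V_k=\sum_{s<k}H_sB_{r(s,k)},\qquad Z_k=\sum_{s<k}\Xi_sB_{r(s,k)}. \tag{9}
$$

Let $\mathbf g,\mathbf y,\mathbf z\in\mathbb R^K$ have entries $\|\nabla F(u_k)\|$, $|Y_k|_q$ and $|Z_k|_q$. Define the strictly lower triangular matrix $\Theta$ by $\Theta_{ks}=\eta L\|B_{r(s,k)}\|_q$. Its row and column sums are at most $\kappa$. Hence $R=\sum_{l\ge0}\Theta^l$ is nonnegative, with row and column sums at most $1/(1-\kappa)$. By Schur's test, $\|\Theta\|_2\le\kappa$ and $\|R\|_2\le1/(1-\kappa)$.

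Smoothness gives $|H_s|_q\le\mathbf g_s+L\mathbf y_s$. So (9) implies $L\mathbf y\le\Theta(\mathbf g+L\mathbf y)+\eta L\mathbf z$, and therefore

$$
L\mathbf y\le R\Theta\mathbf g+\eta LR\mathbf z. \tag{10}
$$

### C.2 Filtering the Bias

The bias in (3) is $b_k=\frac1m\sum_i\nabla F(x_k^{(i)})-\nabla F(u_k)$, and $\|b_k\|\le L\mathbf y_k$. Let $b_k'$ be its projection onto the centered ball of radius $(R\Theta\mathbf g)_k$, and put $b_k''=b_k-b_k'$. Both are determined by the noise before iteration $k$. By (10),

$$
\|b_k'\|\le(R\Theta\mathbf g)_k,\qquad \|b_k''\|\le\eta L(R\mathbf z)_k.
$$

We average $b''$ over time by passing to a virtual sequence, a device familiar from error-feedback analyses (Stich and Karimireddy, 2020). Set

$$
e_1=0,\qquad e_{k+1}=(1-\gamma L)e_k+\gamma Lb_k'',\qquad \tilde u_k=u_k+e_k/L.
$$

Substituting in (3) gives

$$
\tilde u_{k+1}=\tilde u_k-\gamma\big(\nabla F(u_k)+b_k'+e_k+\bar\xi_k\big).
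$$

Since $\|\nabla F(u_k)-\nabla F(\tilde u_k)\|\le\|e_k\|$, Lemma 4 applies to $\tilde u_k$ with a bias of norm at most $\|b_k'\|+2\|e_k\|$. Writing $\mathbf e=(\|e_k\|)_{k\le K}$, we get

$$
\|\mathbf g\|\le\sqrt{2\Delta/\gamma}+\frac{\kappa}{1-\kappa}\|\mathbf g\|+3\|\mathbf e\|+\frac{\sqrt{\gamma L}}m\|M\|.
$$

Multiplying by $1-\kappa\le1$ and rearranging,

$$
(1-2\kappa)\|\mathbf g\|\le\sqrt{2\Delta/\gamma}+\frac{\sqrt{\gamma L}}m\|M\|+3(1-\kappa)\|\mathbf e\|. \tag{11}
$$

Let $S$ be the strictly lower triangular matrix with $S_{ks}=\gamma L(1-\gamma L)^{k-1-s}$. Unrolling $e_k$ gives

$$
0\le\mathbf e\le\eta L\,SR\,\mathbf z. \tag{12}
$$

The row and column sums of $S$ are at most $1$, and its entries lie in $[0,\gamma L]$. Thus $\|S\|_2\le1$, and each column has Euclidean norm at most $\sqrt{\gamma L}$. With the column-sum bound for $R$, this yields

$$
\|SR\,x\|\le\frac{\sqrt{\gamma L}}{1-\kappa}\sum_k|x_k|\qquad\text{for all }x\in\mathbb R^K. \tag{13}
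$$

### C.3 Bounding the Network Error: Part (a)

Let $q=1$. For each $k$ and $i$, apply Lemma 3(ii) to

$$
Z_k^{(i)}=\sum_{s<k}\sum_jB_{r(s,k)}(j,i)\,\xi_s^{(j)}
$$

with $a=N_{p,i}$. This gives $\|Z_k^{(i)}\|\le5\sigma N_{p,i}+\sum_\nu\mu_\nu^{k,i}$. For $\nu=(s,j)$, we have $|\mu_\nu^{k,i}|\le|B_{r(s,k)}(j,i)|\,\omega_\nu$ if $s<k$, and $\mu_\nu^{k,i}=0$ otherwise.

Collect these scalars into the vectors $\boldsymbol\mu_\nu=(\frac1m\sum_i\mu_\nu^{k,i})_{k\le K}$. These are martingale differences in $\mathbb R^K$, and

$$
\mathbf z\le5\sigma N_p\mathbf 1+\sum_\nu\boldsymbol\mu_\nu,\qquad \sum_k|(\boldsymbol\mu_\nu)_k|\le\frac{T_1}{m}\,\omega_\nu.
$$

By (13), we can write

$$
\eta L\,SR\,\boldsymbol\mu_\nu=\frac{\kappa\sqrt{\gamma L}}{(1-\kappa)m}\,\mathbf d'_\nu,\qquad\|\mathbf d_\nu'\|\le\omega_\nu,
$$

where we take $\mathbf d'_\nu=0$ if $\kappa=0$. The matrix $SR$ is deterministic, so the $\mathbf d'_\nu$ are martingale differences. Call their sum $M'$. Since $SR$ is nonnegative with row sums at most $1/(1-\kappa)$, (12) gives

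$$
0\le(1-\kappa)\mathbf e\le5\eta L\sigma N_p\mathbf 1+\frac{\kappa\sqrt{\gamma L}}mM'.
$$

Take norms, substitute in (11), and divide by $\sqrt K$. Almost surely,

$$
(1-2\kappa)\sqrt{\mathcal E_K}\le\sqrt{\frac{2\Delta}{\gamma K}}+15\,\eta L\sigma N_p+\sqrt{\frac{\gamma L}{m}}\cdot\frac{\|M\|+3\kappa\|M'\|}{\sqrt{mK}}. \tag{14}
$$

By Lemma 3(i) with $a=(mK)^{1/p}$, each of $\|M\|$ and $\|M'\|$ is at most $20\sigma_\delta\sqrt{mK}$ with probability at least $1-\delta/2$. Since $1-2\kappa\ge1/10$, squaring (14) proves (a).

### C.4 Final Result: Parts (b) and (c)

Let $q=2$. By (12), $(1-\kappa)\|\mathbf e\|\le\eta L\|\mathbf z\|$. Here $\|\mathbf z\|$ is the Euclidean norm of the array $(Z_k/\sqrt m)_{k\le K}$. This array is a sum of martingale differences of norm $a_\nu\|\xi_\nu\|$, where

$$
a_{(s,j)}^2=\frac1m\sum_{s<k\le K}\sum_iB_{r(s,k)}(j,i)^2,\qquad\text{so that}\qquad\sum_\nu a_\nu^2\le K\Lambda.
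$$

Hölder's inequality allows $a=(mK)^{1/p-1/2}\sqrt{K\Lambda}$ in Lemma 3. Thus $\|\mathbf z\|\le20\sigma_\delta\sqrt{K\Lambda}$ with probability at least $1-\delta/2$. Together with (11) and the bound on $\|M\|$, this proves (b).

The expectation bounds in (c) follow by using Lemma 3(iii) in place of Lemma 3(i).

For sub-Gaussian noise, apply Lemma 3(ii) to $M$ and $M'$ with $p=2$ and $a=\sqrt{mK}$. The resulting scalar differences satisfy $|\mu_\nu|\le\|\xi_\nu\|+3\sigma$. Hence $\mu_\nu^2/(4\sigma)^2\le\|\xi_\nu\|^2/(4\sigma^2)+3/4$, which gives $\mathbb E_\nu\exp(\mu_\nu^2/(4\sigma)^2)\le e$.

We now use Lemma 2 of Lan et al. (2012): if $N$ real martingale differences satisfy $\mathbb E_\nu\exp(\mu_\nu^2/s^2)\le e$, then their sum exceeds $ts\sqrt N$ with probability at most $e^{-t^2/3}$. Each of $\|M\|$ and $\|M'\|$ is therefore at most $\sigma\sqrt{mK}\,(5+4\sqrt{3\ln(2/\delta)})$ with probability at least $1-\delta/2$. Substituting in (14) finishes the proof. ∎

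## D. Proof of Theorem 2

It suffices to treat each term of $\mathcal B$ with its own instance, since the largest term is at least $\mathcal B/3$. We use (9) with $d=1$. Put $h_k=|H_k|_1$, so that

$$
|V_k|_1\le\sum_{s<k}\|B_{r(s,k)}\|_1h_s. \tag{15}
$$

Recall that $\eta LT_1\le1/2$.

### D.1 The Optimization Term

Take zero noise, $\mu=\min\{L,1/(6\gamma K)\}$, $F(x)=\mu x^2/2$ and $u_1=\sqrt{2\Delta/\mu}$. Let $k\le K$, and suppose that $h_s\le3\mu u_1$ for all $s<k$. Then (3) gives $|u_k-u_1|\le3\gamma K\mu u_1\le u_1/2$. By (9) and (15),

$$
h_k\le\mu|u_k|+\eta\mu T_1\cdot3\mu u_1\le3\mu u_1.
$$

By induction, $u_k\ge u_1/2$ for all $k\le K$. Hence, for every $K\ge1$,

$$
\mathcal E_K\ge\frac{\mu\Delta}2=\min\Big\{\frac{L\Delta}2,\frac{\Delta}{12\gamma K}\Big\}. \tag{16}
$$

When $K\ge2/(\gamma L)$, the minimum is the second entry.

### D.2 The Synchronous Noise Term

We use a rare large error, as Sadiev et al. (2023) do for a single node. Put $\pi=8\delta/(mK)$ and $A=\sigma\pi^{-1/p}$. Each noise variable equals $A$ or $-A$ with probability $\pi/2$ each, and is zero otherwise. Its $p$-th moment is $\sigma^p$, and $A^2\ge mK\sigma_\delta^2/64$.

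Let $\Omega$ be the event that exactly one of the $mK$ noise variables is nonzero and that it occurs at an iteration $s\le K/2$. Since $K\ge2$ and $\delta\le1/20$,

$$
\mathbb P(\Omega)\ge m\lfloor K/2\rfloor\pi(1-mK\pi)\ge\frac{8\delta}3\cdot\frac35>\delta.
$$

Take $F(x)=Lx^2/4$ and $u_1=0$, and work on $\Omega$. All models vanish up to iteration $s$. Put $\rho=\gamma A/m$, $\ell=\lfloor1/(\gamma L)\rfloor$ and $\mathcal I=\{s+1,\dots,s+\ell\}\subseteq\{1,\dots,K\}$. Let $U=\sum_{k\in\mathcal I}|u_k|$ and $h=\sum_{k\in\mathcal I}h_k$.

By (9) and (15), $\sum_{k\in\mathcal I}|Y_k|_1\le\eta T_1(h+A/m)$. Thus

$$
h\le\frac L2U+\frac14\Big(h+\frac Am\Big),\qquad\text{that is,}\qquad h\le\frac23LU+\frac A{3m}.
$$

For $k\in\mathcal I$, (3) now gives $|u_k|\ge\rho-\gamma h\ge\frac23(\rho-\gamma LU)$. Summing over $\mathcal I$ and using $\gamma L\ell\le1$, we obtain $U\ge\frac25\ell\rho$. By Cauchy–Schwarz and $\ell\ge1/(2\gamma L)$,

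$$
\mathcal E_K\ge\frac{L^2U^2}{4\ell K}\ge\frac{L\rho^2}{50\gamma K}\ge\frac{\gamma L\sigma_\delta^2}{3200\,m}.
$$

### D.3 The Network Term

We use a quadratic with different curvatures on the two sides of its minimum. Woodworth et al. (2020) and Glasgow et al. (2022) use such functions for convex Local SGD. Stable noise appears in the single-node lower bounds of Fatkhullin et al. (2026).

Let $\mu=L/6$, $F(x)=\mu(x^2+x|x|/2)$ and $u_1=0$. Then $F$ is convex and nonnegative, and $F'(x)=\mu(2x+|x|)$ is $L/2$-Lipschitz. Also $\mu|x|\le|F'(x)|\le3\mu|x|$.

Let $Q$ be symmetric with characteristic function $e^{-|t|^p}$. It is Gaussian for $p=2$ and satisfies $\mathbb P(|Q|>t)\lesssim t^{-p}$ for $p<2$ (Samorodnitsky and Taqqu, 1994). Take the noise variables to be independent copies of $c'\sigma Q$. Here $c'=c'(p)>0$ is small enough for Assumption 4 to hold.

**Step 1: disagreement forces a large gradient.** Put $a_k=\frac1m\sum_i|x_k^{(i)}|$ and $U=\sum_{k\le K}|u_k|$. For a sequence $f_k$, write $\langle f\rangle=\sum_{k=1}^K(1-k/K)f_k$. These weights decrease in $k$, so (15) gives

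$$
\eta\langle|V|_1\rangle\le\eta T_1\langle h\rangle\le\tfrac14\langle a\rangle. \tag{17}
$$

Let a bar denote the average over the $m$ workers. By (3) and (9),

$$
u_{k+1}-u_k=-\gamma\big(2\mu(u_k-\eta\bar V_k-\eta\bar Z_k)+\mu a_k+\bar\xi_k\big).
$$

Apply $\langle\cdot\rangle$ to both sides. Since $u_1=0$, the left side sums to $\frac1K\sum_{k\le K}u_k$. Hence

$$
\mu\langle a\rangle=-\frac1{\gamma K}\sum_{k\le K}u_k-2\mu\langle u\rangle+2\mu\eta\langle\bar V\rangle+\Gamma,\qquad\Gamma=2\mu\eta\langle\bar Z\rangle-\langle\bar\xi\rangle.
$$

The variable $\Gamma$ is a fixed linear combination of independent symmetric variables, so $\mathbb P(\Gamma\le0)\ge1/2$. On that event, (17) and $1/(\gamma K)\le3\mu$ give $\langle a\rangle\le5U+\frac12\langle a\rangle$, that is, $\langle a\rangle\le10U$. Since $|Y_k|_1\le a_k+|u_k|$, (9) and (17) then give

$$
\eta\langle|Z|_1\rangle\le\tfrac54\langle a\rangle+U\le13.5\,U.
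$$

Therefore, with probability at least $1/2$,

$$
\sqrt{\mathcal E_K}\ge\frac{\mu U}K\ge\frac{\eta L}{81K}\langle|Z|_1\rangle. \tag{18}
$$

**Step 2: the disagreement is large.** By stability, $Z_k^{(i)}$ has the law of $c'\sigma P_k^{(i)}Q$, where

$$
P_k^{(i)}=\Big(\sum_{s<k}\sum_j|B_{r(s,k)}(j,i)|^p\Big)^{1/p}.
$$

Choose $\theta=\theta(p)>0$ with $\mathbb P(|Q|<\theta)\le1/8$. Call the pair $(k,i)$ *small* if $|Z_k^{(i)}|<\theta c'\sigma P_k^{(i)}$, and give it weight $(1-k/K)P_k^{(i)}$. By Markov's inequality, with probability at least $3/4$ the small pairs carry at most half of the total weight. Combining this with (18), with probability at least $1/4$,

$$
\sqrt{\mathcal E_K}\ge\frac{\theta c'}{162}\,\eta L\sigma\,\frac{\langle\bar P\rangle}{K}. \tag{19}
$$

**Step 3: comparison with $N_p$.** Let $r_0=\lceil\ln n/(1-\zeta)\rceil$. For $r>r_0$, the entries of $B_r$ are at most $\zeta^r\le1/n$ in absolute value. Since $B_r$ is symmetric,

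$$
\tau\sum_{r>r_0}\sum_j|B_r(j,i)|^p\le n^{1-p}T_1=:t^p.
$$

Write $k=l\tau+l'$ with $1\le l'\le\tau$. In the sum defining $P_k^{(i)}$, the block $B_0$ occurs $l'-1$ times and each of $B_1,\dots,B_l$ occurs $\tau$ times. Call $k$ *good* if $l\ge r_0$ and $l'-1\ge(\tau-1)/2$. For good $k$ we have $N_{p,i}^p\le2(P_k^{(i)})^p+t^p$, and hence $N_p\le2\bar P_k+t$.

Since $K\ge8\tau r_0$, there are $\lfloor K/(2\tau)\rfloor-r_0\ge K/(4\tau)$ complete periods with $l\ge r_0$ in $\{1,\dots,\lfloor K/2\rfloor\}$. Each contains at least $\tau/2$ good indices. So at least $K/8$ indices $k\le K/2$ are good.

If $N_p>2t$, then $\bar P_k\ge N_p/4$ for good $k$, and $\langle\bar P\rangle\ge KN_p/64$. By (19), $\mathcal E_K\gtrsim\eta^2L^2\sigma^2N_p^2$ with probability at least $1/4>\delta$.

If $N_p\le2t$, we use $\eta LT_1\le1$ and $\eta/n=\gamma/m$ to get $(\eta Lt)^p\le(\gamma L/m)^{p-1}$. Since $K\ge1/(\gamma L)$,

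$$
\eta^2L^2\sigma^2N_p^2\le\frac{4\gamma L\sigma^2}{m}\Big(\frac m{\gamma L}\Big)^{2/p-1}\le\frac{4\gamma L\sigma_\delta^2}m.
$$

In this case the instance of Section D.2 also covers the network term. ∎

**Remark.** For $p<2$, the noise in Section D.3 satisfies Assumption 4 but has infinite $p$-th moment. Replace $Q$ by zero when $|Q|$ exceeds a large constant times $(mK)^{1/p}$. This changes the run with probability at most $1/10$ and leaves a $p$-th moment of order $\ln(mK)$. After rescaling the noise, Theorem 2 therefore holds under $\mathbb E\|\xi\|^p\le\sigma^p$, with only the network term reduced, by a factor $\ln^{2/p}(mK)$.

## E. Proof of Corollary 1

Write $\mathcal B=a_0/\gamma+a_1\gamma+a_2\gamma^2$, where

$$
a_0=\frac\Delta K,\qquad a_1=\frac{L\sigma_\delta^2}m,\qquad a_2=\Big(\frac nmL\sigma N_p\Big)^2.
$$

The largest admissible value $\gamma_0$ of $\gamma$ satisfies $1/\gamma_0\asymp L(1+\frac nmT_1)$. Hence

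$$
\mathcal R\asymp\sqrt{a_0a_1}+(a_0^2a_2)^{1/3}+a_0/\gamma_0.
$$

The choice $\gamma=\min\{\gamma_0,(a_0/a_1)^{1/2},(a_0/a_2)^{1/3}\}$ gives $\mathcal B\lesssim\mathcal R$, and Theorem 1(a) applies.

Conversely, every $\gamma\le\gamma_0$ has $\mathcal B\gtrsim\mathcal R$, by the AM–GM inequality. If $K\ge2/(\gamma L)$, apply Theorem 2. Otherwise (16) gives $\mathcal E_K\ge L\Delta/24$. ∎

## F. Proofs of Lemmas 1 and 2

**Lemma 1.** We have $\|B_r\|_2\le\zeta^r$, with the convention $\zeta^0=1$. Also $\|B_r\|_F^2\le m\|B_r\|_2^2$ and, by symmetry, $\|B_r\|_2\le\|B_r\|_1\le\sqrt m\|B_r\|_2$. Summing over $r$ gives the displayed bounds on $T_1$, $T_2$ and $\Lambda$. Jensen's inequality gives $N_2^2\le\frac1m\sum_iN_{2,i}^2=\Lambda$.

For nonnegative $W$ we also have $\|B_r\|_1\le2$. Use this for $r<\lceil\ln m/(2(1-\zeta))\rceil$, and use $\sqrt m\,\zeta^r$ for the remaining $r$. The result is $T_1\le\tau\big(2+\frac{\ln m+1}{1-\zeta}\big)$, which implies the claim. ∎

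**Lemma 2(i).** Only $B_0=I-J$ is nonzero. Its diagonal entries are at least $1/2$, and its absolute row sums are at most $2$.

**Lemma 2(ii).** Let $J_m$ be the $m\times m$ averaging matrix and $\lambda=1-(m+1)\alpha$. The matrix $W_\alpha$ has eigenvalue $1-\alpha$ on zero-sum vectors supported on the workers, and eigenvalue $\lambda$ on $(1,\dots,1,-m)$. Hence

$$
B_r=(1-\alpha)^r(I-J_m)+\frac{\lambda^r}{m+1}J_m.
$$

In the stated range, $|\lambda|\le1-\alpha$ and $\alpha\le1/2$. The diagonal entries of $B_r$ are thus at least $(1-\alpha)^r/3$, and its absolute row sums are at most $3(1-\alpha)^r$. Summing the geometric series over $r\ge1$ proves the claim.

**Lemma 2(iii).** The eigenvalues of $W$ are

$$
\lambda_\theta=1-\frac1D\sum_{a=1}^D\sin^2(\pi\theta_a/\ell)\ge0,\qquad\theta\in\mathbb Z^D\cap(-\ell/2,\ell/2]^D.
$$

They satisfy $\lambda_\theta\le\exp(-4\|\theta\|^2/(D\ell^2))$. When $\|\theta\|_\infty\le\ell/4$, they also satisfy $\lambda_\theta\ge\exp(-2\pi^2\|\theta\|^2/(D\ell^2))$.

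Each diagonal entry of $B_r$ equals $\beta_r=\frac1m\sum_{\theta\ne0}\lambda_\theta^r$. Summing the upper estimate over all $\theta\ne0$ gives, for some $c=c(D)>0$,

$$
\beta_r\lesssim r^{-D/2}e^{-cr/\ell^2}\qquad(r\ge1).
$$

Summing the lower estimate over $0<\|\theta\|_\infty\le\max\{1,\ell/(4\sqrt r)\}$ gives

$$
\beta_r\gtrsim r^{-D/2}\qquad(1\le r\le2\ell^2).
$$

Since $\sum_jB_r(j,i)^2=\beta_{2r}$, we have $\|B_r\|_1\le\min\{2,\sqrt{m\beta_{2r}}\}$, and so $T_1\lesssim\ell^2$. In the other direction, $T_1\ge T_2=\zeta/(1-\zeta)\gtrsim\ell^2$.

The matrix $B_r$ is positive semidefinite, so $|B_r(j,i)|\le\beta_r$. Therefore

$$
\beta_{2r}\beta_r^{p-2}\le\sum_j|B_r(j,i)|^p\le2\beta_r^{p-1}.
$$

Summing over $r\ge1$ gives $N_p^p\asymp\sum_{r\le\ell^2}r^{-D(p-1)/2}$, which yields the three cases. ∎

## G. Proof of Proposition 1

Use the noise, the event $\Omega$ and the value $\rho=\eta A/m$ from Section D.2. Let $u_1=0$, and let $F$ be the Huber function with $F(0)=0$ and $F'(x)=L\max\{-\rho,\min\{x,\rho\}\}$.

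On $\Omega$, with the nonzero error at iteration $s$, we have $|u_{s+1}|=\rho$. Since $F'(0)=0$, at most $b^t$ workers hold a nonzero model at iteration $s+t$. Each of them has gradient at most $L\rho$ in absolute value. For $1\le t\le\ell$, (3) gives

$$
|u_{s+t}|\ge\rho-\frac{\eta L\rho}m\sum_{t'=1}^{t-1}b^{t'}\ge\rho\Big(1-\frac{b^t}m\Big)\ge\frac\rho2.
$$

Since $s+\ell\le K$ and $A^2\ge mK\sigma_\delta^2/64$, we conclude that

$$
\mathcal E_K\ge\frac{\ell L^2\rho^2}{4K}\ge\frac{\ell\,\eta^2L^2\sigma_\delta^2}{256\,m}.\qquad∎
$$
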